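# Critical Curves for Stabilization with Long Input Delay and Markovian Packet Losses Are Asymptotically the 1-Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in the limit of long input delay, which sets of two-state Markov loss channels can be the mean square stabilizability region of a linear plant. For a channel with failure rate $p$ and recovery rate $r$, put $\ell=\log(p/r)$ and $\tau=\log\frac{2-p-r}{p+r}$. Two results are proved on any compact set of channels in $(0,1)^2$. Firstly, every nonempty region has the form $\ell<f(\tau)$ with $f$ 1-Lipschitz, up to an error that is exponentially small in the delay and independent of the plant. Secondly, every 1-Lipschitz function occurs, to any prescribed accuracy and at every sufficiently long delay, for a multi-input plant of order linear in the delay. Thus the critical dropout rate of independent losses has no general counterpart in $p$ or in $r$. For fixed $r$ and long delay, stabilizability can follow any finite pattern on the failure rates with $(p+r)^2>2r$, and this boundary is sharp. A scalar example shows that monotonicity already fails with one step of delay.

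## I. Introduction

In a networked control system (NCS), control packets may reach the actuator late or not at all. A basic design question is which channels allow a given plant to be stabilized.

For independent and identically distributed (i.i.d.) losses, the answer is a threshold on the dropout rate. This goes back to [1] for estimation and to [2] for control. Input delay was included in [3]–[5] by means of predictor feedback and delay-dependent Riccati equations, and there is again a maximum dropout rate. For Markovian losses without delay, a monotone critical curve in the plane of failure and recovery rates was presented for Kalman filtering in [6]. Stabilizability with delayed observation of the channel state was studied in [7].

When input delay and Markovian losses occur together, Li, Han and Zhang [8] proposed a stabilizability criterion in terms of coupled Riccati equations. Related criteria for jump linear systems and hold-input actuators appear in [9], [10]. Such criteria test one channel at a time and do not describe the set of channels that pass. Closest in spirit to our description is [11], where stabilizability is expressed through a frequency-dependent coefficient of variation and a nonmonotone effect of a delay probability is observed in an example. Its channels are generated by i.i.d. random delays, so its model does not cover Markovian losses.

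This paper asks how far the criterion of [8] can be sharpened toward a threshold statement. For long delays and compact sets of channels, we give matching positive and negative answers.

1. A channel whose normalized power spectrum is strictly smaller at every frequency is at least as good for every plant, once the delay exceeds a bound that does not depend on the plant. This forces an approximately 1-Lipschitz critical curve (Theorem 1).
2. No further restriction holds in the limit. Every 1-Lipschitz curve is approximately realized by a multi-input plant that depends on the delay (Theorem 2).

For instance, at every long enough delay some plant is stabilizable over a bursty channel that loses one third of the packets, but not over an i.i.d. channel that loses one in a thousand. This happens although the second channel can be coupled to deliver every packet that the first delivers.

The proofs use standard tools: the predictor of [3], dynamic programming for jump systems [12], von Neumann's inequality [13], and the cyclic reformulation of periodic systems [14]. They do not use the criterion of [8].

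Section II states the problem. Section III compares channels, and Section IV constructs the plants. Section V gives two examples and Section VI concludes. The longer proofs are in the appendices.

*Notation:* $Y'$ is the transpose of $Y$, and $Y>0$ means that $Y$ is positive definite. We write $|x|$ for the Euclidean norm and $|x|_Y^2=x'Yx$. A random sequence is square-summable if $\sum_kE|x_k|^2<\infty$. A function $f:\mathbb R\to\mathbb R$ is 1-Lipschitz if $|f(s)-f(t)|\le|s-t|$.

## II. Problem Statement

Consider the NCS of [8],
$$x(k+1)=Ax(k)+\theta_kBu(k-d),\qquad k\ge0,\tag{1}$$
with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$ and $d\ge1$. The pair $(A,B)$ is the *plant*. The process $\theta_k\in\{0,1\}$ is a Markov chain with
$$p=P(\theta_{k+1}=0\mid\theta_k=1),\qquad r=P(\theta_{k+1}=1\mid\theta_k=0).$$
The pair $\xi=(p,r)\in\Xi=(0,1)^2$ is the *channel*. We take the chain stationary on $\mathbb Z$ and put $\mathcal F_k=\sigma(\theta_j:j\le k)$. A control is *admissible* if each $u(k)$ is square-integrable and $\mathcal F_{k-1}$-measurable.

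*Definition 1:* System (1) is mean square stabilizable if some controller
$$u(k)=K^0_{\theta_{k-1}}x(k)+\sum_{j=1}^dK^j_{\theta_{k-1}}u(k-j)$$
gives $E|x(k)|^2+E|u(k)|^2\to0$ for all deterministic $x(0),u(-1),\dots,u(-d)$. The set of channels for which this holds is denoted by $\mathcal S_d(A,B)$.

This is the controller class of [8]. The gains may depend on the channel. Any initial distribution of the chain with full support gives the same notion.

*Problem 1:* Describe the sets $\mathcal S_d(A,B)$ that can occur when $d$ is large.

The next lemma shows that more general controllers do not help, and that the region of a direct sum of plants is the intersection of their regions.

*Lemma 1:* System (1) is stabilizable if and only if, for every $x(0)$ and with $u(-1)=\dots=u(-d)=0$, some admissible control makes $x$ and $u$ square-summable. The convergence in Definition 1 is then exponential.

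*Proof.* See Appendix A.

Put $\mu=r/(p+r)$, $\lambda=1-p-r$, $c=p/r$ and $\mu_*=\min(\mu,1-\mu)$. Then
$$E[\theta_{k+j}\mid\mathcal F_k]=\mu+\lambda^j(\theta_k-\mu).\tag{2}$$
By (2) and the Markov property, every nonnegative integrable function $\varphi$ of $(\theta_{k+j},\theta_{k+j+1},\dots)$, $j\ge1$, satisfies
$$\big|E[\varphi\mid\mathcal F_k]-E\varphi\big|\le\frac{|\lambda|^j}{\mu_*}E\varphi.\tag{3}$$
The process $\theta_k/\mu$ has covariance $c\lambda^{|k-l|}$ and power spectrum
$$N(\omega)=\frac{c(1-\lambda^2)}{|1-\lambda e^{i\omega}|^2}.$$
We use the coordinates
$$\ell=\log c,\qquad\tau=\log\frac{1+\lambda}{1-\lambda}.$$
Here $\ell$ is the log-odds of a loss, and $\tau$ measures memory, with $\tau=0$ for i.i.d. losses. In these coordinates,
$$N_0:=N(0)=e^{\ell+\tau},\qquad N_\pi:=N(\pi)=e^{\ell-\tau}.\tag{4}$$
Quantities belonging to a second channel $\bar\xi$ carry a bar. The ratio $N/\bar N$ is a linear-fractional function of $\cos\omega$, so it is largest at $0$ or $\pi$:
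$$\max_\omega\frac{N(\omega)}{\bar N(\omega)}=e^{\ell-\bar\ell+|\tau-\bar\tau|}.\tag{5}$$

## III. Comparison of Channels

We first work under the following assumption, which is removed in Theorem 1.

*Assumption 1:* All eigenvalues of $A$ have modulus greater than one, $(A,B)$ is controllable, and $B$ has full column rank.

Define
$$\mathcal Y=\{Y>0:\ |A^{-1}x|_Y\le|x|_Y\text{ for all }x\}.$$
This convex cone contains $Y_0=\sum_{j\ge0}(A^{-j})'A^{-j}$. For a sequence $g=(g_k)_{k\in\mathbb Z}$ in $\mathbb R^n$, put
$$\|g\|_Y^2=\sum_k|g_k|_Y^2,\qquad(Sg)_k=A^{-1}g_{k+1}.$$
If $Y\in\mathcal Y$, then $S$ is a contraction in this norm. This is why the constants below do not depend on the plant.

For $Y\in\mathcal Y$ and a deterministic square-summable sequence $w$ in $\mathbb R^m$, let
$$\mathcal E_{\xi,Y}(w)=c(1-\lambda^2)\,\big\|(I-\lambda S)^{-1}A^dBw\big\|_Y^2.$$
Define the symmetric matrix $R_\xi(Y)$ by
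$$x'R_\xi(Y)x=\min\Big\{\mathcal E_{\xi,Y}(w):\ w_j=0\ (j<0),\ \ x+\sum_{j\ge0}A^{-j-1}Bw_j=0\Big\}.\tag{6}$$
The form $\mathcal E_{\xi,Y}$ is shift invariant and equivalent to $\sum_j|w_j|^2$. The constraint is feasible by controllability. Hence the minimizer is linear, $w_j=U_jx$ with $\sum_j\|U_j\|^2<\infty$, and $R_\xi(Y)>0$. The map $R_\xi$ is monotone and positively homogeneous.

*Lemma 2:* Under Assumption 1, for every $Y\in\mathcal Y$,
$$R_\xi(Y)\in\mathcal Y,\qquad R_\xi(Y)\le e^{\ell-\bar\ell+|\tau-\bar\tau|}R_{\bar\xi}(Y).$$

*Proof.* Delaying a feasible sequence for $x$ by one step gives a feasible sequence for $A^{-1}x$ with the same cost. This proves the first claim.

Von Neumann's inequality [13] states that $\|\phi(S)\|\le\max_{|z|=1}|\phi(z)|$ for a Hilbert space contraction $S$ and a function $\phi$ analytic near the closed unit disc. Take $\phi(z)=(1-\bar\lambda z)/(1-\lambda z)$. This gives $\mathcal E_{\xi,Y}\le\max_\omega(N/\bar N)\,\mathcal E_{\bar\xi,Y}$, and (5) completes the proof. ∎

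*Lemma 3:* Let $\mathcal K\subset\Xi$ be compact. There are $C_1>0$ and $\rho\in(0,1)$, depending only on $\mathcal K$, such that the following hold with $\delta=C_1\rho^d$, for every $\xi\in\mathcal K$ and every plant satisfying Assumption 1.

(a) If $\xi\in\mathcal S_d(A,B)$ and $\delta<1$, then $(1-\delta)R_\xi(Y)<Y$ for some $Y\in\mathcal Y$.

(b) If $(1+\delta)R_\xi(Y)<Y$ for some $Y\in\mathcal Y$, then $\xi\in\mathcal S_d(A,B)$.

*Proof.* See Appendix B.

These lemmas lead to the first main result.

***Theorem 1:*** Let $\mathcal K\subset\Xi$ be compact. There are $C>0$ and $\rho\in(0,1)$, depending only on $\mathcal K$, such that the following hold for every $d\ge1$ and every plant, of any order and with any number of inputs.

(1) If $\xi,\bar\xi\in\mathcal K$, $\bar\xi\in\mathcal S_d(A,B)$ and
$$\ell+|\tau-\bar\tau|\le\bar\ell-C\rho^d,\tag{7}$$
then $\xi\in\mathcal S_d(A,B)$.

(2) If $\mathcal S_d(A,B)\cap\mathcal K$ is nonempty, there is a 1-Lipschitz function $f$ such that
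$$\{\xi\in\mathcal K:\ell<f(\tau)-C\rho^d\}\ \subset\ \mathcal S_d(A,B)\cap\mathcal K\ \subset\ \{\xi\in\mathcal K:\ell\le f(\tau)\}.$$

*Proof.* See Appendix C.

*Remark 1:* By (5), condition (7) says that $N(\omega)\le e^{-C\rho^d}\bar N(\omega)$ at all frequencies. Part (2) gives a critical loss rate, up to an exponentially small gap, when the correlation $\lambda$ is held fixed. We show next that holding $p$ or $r$ fixed does not give one.

## IV. Realization of Critical Curves

The plants are assembled from four-dimensional *stages*. A stage of length $W$ consists of input matrices $B_1,\dots,B_W$ and an invertible matrix $F$. Its *cost map* $\mathcal M$ is defined for $Y>0$ by
$$x'\mathcal M(Y)x=\min_{v_1,\dots,v_W}E\Big|F\Big(x+\sum_{k=1}^W\theta_kB_kv_k\Big)\Big|_Y^2,\tag{8}$$
where the $v_k$ are deterministic. The map depends on the channel but not on $d$. It is monotone and positively homogeneous, and a minimizer can be chosen linear in $x$. Also $\mathcal M(Y)>0$, because all $W$ packets are lost with positive probability.

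*Lemma 4:* Let $\mathcal K\subset\Xi$ be compact, and fix $J$ stages of length at most $W$, with cost maps $\mathcal M_1,\dots,\mathcal M_J$. For all sufficiently large $d$ there is a time-invariant plant of order $4J(d+W)$ with the following properties for every $\xi\in\mathcal K$.

(a) It is stabilizable if some cyclic rotation of $\mathcal M_1\circ\dots\circ\mathcal M_J$ maps $I$ to a matrix $\le I/2$.

(b) It is not stabilizable if some cyclic rotation maps $I$ to a matrix $\ge2I$.

*Proof.* See Appendix D.

Write $x=(\alpha,\beta)\in\mathbb R^2\times\mathbb R^2$. Given $a,b>0$, $M\ge1$ and an even integer $L$, put
$$\Omega=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad H=\begin{bmatrix}0&M\\1/M&0\end{bmatrix},\qquad h_k=\begin{bmatrix}(-1)^kM\\1\end{bmatrix}.$$
The *main stage* has length $2L$ and is given by
$$B_k=\begin{bmatrix}I\\0\end{bmatrix}\ (k\le L),\qquad B_k=\begin{bmatrix}0\\h_k\end{bmatrix}\ (k>L),\qquad F=\sqrt L\,\operatorname{diag}\Big(\frac I{\sqrt a},\frac\Omega{M\sqrt b}\Big).$$
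Its cost map is denoted by $\mathcal P_L$. For a matrix $Y$ with $2\times2$ diagonal blocks $Y_1,Y_2$, define $\Psi(Y)$ by
$$x'\Psi(Y)x=\frac{N_0}a|\alpha|_{Y_1}^2+\frac{N_0|\Omega\beta|_{Y_2}^2+N_\pi|\Omega H\beta|_{Y_2}^2}{bM^2}.\tag{9}$$

*Lemma 5:* Fix $a,b,M$. As $L\to\infty$, $\mathcal P_L(Y)\to\Psi(Y)$ uniformly for $\xi$ in a compact subset of $\Xi$ and $Y$ in a compact set of positive definite matrices.

*Proof.* See Appendix E.

For large $M$, repeated main stages multiply the cost of $\alpha$ by $N_0/a$ and that of $\beta$ by about $N_\pi/b$ per stage. We add a stage that lets the controller move the state into either component. The smaller of the two factors then decides stabilizability.

*Lemma 6:* Let $\mathcal K\subset\Xi$ be compact, $(\tau_*,\ell_*)\in\mathbb R^2$ and $\eta>0$. Put
$$\Delta(\xi)=\ell-\ell_*-|\tau-\tau_*|.$$
For all sufficiently large $d$ there is a plant of order $O(d)$ that is stabilizable on $\mathcal K\cap\{\Delta\le-\eta\}$ and at no channel of $\mathcal K\cap\{\Delta\ge\eta\}$.

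*Proof.* See Appendix F.

We can now prove the converse to Theorem 1.

***Theorem 2:*** Let $\mathcal K\subset\Xi$ be compact, let $f$ be 1-Lipschitz, and let $\varepsilon>0$. There are $d_0$ and $n_0$ such that, for every $d\ge d_0$, some multi-input plant of order at most $n_0d$ satisfies
$$\{\xi\in\mathcal K:\ell\le f(\tau)-\varepsilon\}\ \subset\ \mathcal S_d(A,B)\cap\mathcal K\ \subset\ \{\xi\in\mathcal K:\ell<f(\tau)+\varepsilon\}.$$

*Proof.* Choose finitely many $\tau_i$ so that every value of $\tau$ on $\mathcal K$ is within $\varepsilon/4$ of one of them. Apply Lemma 6 at each point $(\tau_i,f(\tau_i))$ with $\eta=\varepsilon/2$, and take the direct sum of the plants. Let $\Delta_i$ be the corresponding functions.

If $\ell\le f(\tau)-\varepsilon$, then $\Delta_i\le-\varepsilon$ for every $i$, so all summands are stabilizable. If $\ell\ge f(\tau)+\varepsilon$, then $\Delta_i\ge\varepsilon-2|\tau-\tau_i|\ge\varepsilon/2$ for some $i$, so one summand is not. ∎

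*Corollary 1:* Let $\mathcal G$ and $\mathcal U$ be nonempty finite sets of channels.

(a) Suppose that $N_0>\bar N_0$ or $N_\pi>\bar N_\pi$ for every pair $\xi\in\mathcal U$, $\bar\xi\in\mathcal G$. Then for all large $d$, some plant is stabilizable over every channel in $\mathcal G$ and over none in $\mathcal U$.

(b) Suppose that $N_0<\bar N_0$ and $N_\pi<\bar N_\pi$ for some such pair. Then for all large $d$, no such plant exists.

*Proof.* In case (a), the minimum of $\ell+|\tau-\bar\tau|-\bar\ell$ over all pairs is a positive number $2\varepsilon$. Apply Theorem 2 with $\mathcal K=\mathcal G\cup\mathcal U$ and
$$f(t)=\varepsilon+\max_{\bar\xi\in\mathcal G}(\bar\ell-|t-\bar\tau|).$$
Case (b) follows from Theorem 1. ∎

*Corollary 2:*

(a) Fix $r$, and take finitely many failure rates with $(p+r)^2>2r$. Split them in any way into two nonempty classes. For all large $d$, some plant is stabilizable at every rate in the first class and at none in the second. The same holds for fixed $p$ and recovery rates with $(p+r)^2>2p$.

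(b) Suppose either that $r=\bar r$, $p<\bar p$ and $(\bar p+r)^2\le2r$, or that $p=\bar p$, $r>\bar r$ and $(p+r)^2\le2p$. Then for all large $d$, every plant stabilizable over $\bar\xi$ is stabilizable over $\xi$.

*Proof.* With $s=p+r$, formula (4) gives
$$\frac{\partial\log N_0}{\partial p}=\frac{2r-s^2}{ps(2-s)},\qquad\frac{\partial\log N_\pi}{\partial p}>0,$$
$$\frac{\partial\log N_\pi}{\partial r}=\frac{s^2-2p}{rs(2-s)},\qquad\frac{\partial\log N_0}{\partial r}<0.$$
On the ranges in (a), $N_0$ and $N_\pi$ move strictly in opposite directions. In (b), both are smaller at $\xi$ than at $\bar\xi$. Apply Corollary 1. ∎

*Remark 2:* Alternating the two classes shows that, for each fixed $r$, the set of stabilizing failure rates can have arbitrarily many connected components. For $r<1/2$ this happens among positively correlated channels. Hence no criterion for (1), valid for all plants and delays, can take the form $p<p_c(A,B,d,r)$ or $r>r_c(A,B,d,p)$.

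## V. Numerical Examples

*Example 1:* Let $\xi=(0.001,0.999)$ and $\bar\xi=(0.001,0.002)$. The first channel is i.i.d. with loss rate $0.001$, and the second has loss rate $1/3$. The conditional delivery probability of $\xi$ is always $0.999$, and that of $\bar\xi$ never exceeds $0.999$. Driving both chains by the same uniform random variables gives $\theta_k\ge\bar\theta_k$ for all $k$. However,
$$N_\pi=\frac1{999}>\frac3{3994}=\bar N_\pi.$$
By Corollary 1, for every large $d$ some plant is stabilizable over $\bar\xi$ but not over $\xi$.

The next example shows that nonmonotonicity needs neither a long delay nor a large plant.

*Example 2:* Let $A=\sqrt{1.1}$, $B=1$, $d=1$ and $r=0.1$. The system is stabilizable for small $p$, not stabilizable at $p=0.6$, and stabilizable again at $p=0.9$. To verify this, put $v(k)=u(k-1)/A$ and $z(k)=u(k)/A^2$. One step maps $(x,v)$ to $A(x+\theta_kv,\ z)$.

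*Small $p$.* Take $z=-(x+\theta_{k-1}v)$. At $p=0$ the recursion for the second moments in the two modes is block triangular. The block of the transition $0\to0$ has spectral radius $0.9A^2=0.99$, and that of $1\to1$ is nilpotent. By continuity, this controller stabilizes for all small $p>0$.

*The case $p=0.6$.* Let
$$V_0(x,v)=x^2+0.09(v+0.8x)^2,\qquad V_1(x,v)=0.68x^2+0.32(v+0.9x)^2.$$
The transition probabilities multiplied by $A^2$ are $\omega_{00}=0.99$, $\omega_{01}=0.11$, $\omega_{10}=0.66$ and $\omega_{11}=0.44$. With $t=x+v$,
$$\min_z\big[\omega_{i0}V_0(x,z)+\omega_{i1}V_1(t,z)\big]=\omega_{i0}x^2+0.68\,\omega_{i1}t^2+\kappa_i(0.8x-0.9t)^2,$$
where $\kappa_i^{-1}=(0.09\,\omega_{i0})^{-1}+(0.32\,\omega_{i1})^{-1}$. We have $\kappa_0>0.025$ and $\kappa_1>0.04$. The minimum therefore exceeds $V_i(x,v)$ by at least
$$0.0024x^2+0.00505t^2\quad(i=0),\qquad0.0024x^2+0.0064xt+0.0116t^2\quad(i=1).$$
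Both forms are nonnegative. Thus $EV_{\theta_{k-1}}(x(k),v(k))$ is nondecreasing under every admissible control, and the system is not stabilizable.

*The case $p=0.9$.* The losses are i.i.d. with $\mu=0.1$. Put $y_k=Ax(k)+\mu u(k-1)$ and $u(k)=-(A-A^{-1})y_k/\mu$. For $k\ge1$,
$$Ey_{k+1}^2=\frac1{1.1}Ey_k^2+0.09\,Ey_{k-1}^2.$$
The coefficients sum to less than one, so this controller stabilizes.

## VI. Conclusion

On compact sets of channels and in the limit of long delay, the critical curves of system (1) are exactly the 1-Lipschitz functions in the coordinates $(\tau,\ell)$. Apart from cases of equality, the only comparisons valid for all plants are those given by the normalized power spectrum. The realizing plants have many inputs, and their order grows with the delay. The possible regions for single-input plants, or for a fixed short delay, are not determined here.

## Appendix A: Proof of Lemma 1

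This is the standard argument for jump linear systems [12]. Let $z(k)=(x(k),u(k-1),\dots,u(k-d))$. Under a controller of Definition 1, the two matrices $E[z(k)z(k)'1_{\{\theta_{k-1}=i\}}]$ obey a finite-dimensional linear time-invariant recursion. A solution of such a recursion that tends to zero does so exponentially. This proves necessity and the last assertion.

For sufficiency, take any $z(0)$ and set $u(0)=\dots=u(d-1)=0$. At time $d$ the pending inputs vanish, and $x(d)$ is bounded and $\mathcal F_{d-1}$-measurable. Shift the assumed controls for the basis vectors by $d$ steps, and combine them with the coordinates of $x(d)$ as coefficients. By linearity and stationarity, $z$ and $u$ are square-summable.

By dynamic programming, the minimum of $\sum_{k<t}E(|z(k)|^2+|u(k)|^2)$ equals $E[z(0)'P^{(t)}_{\theta_{-1}}z(0)]$, where $P_i^{(t)}\ge0$ is nondecreasing in $t$. Both values of $\theta_{-1}$ have positive probability, so these matrices are bounded. Their limits satisfy
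$$z'P_iz=|z|^2+\min_u\Big(|u|^2+E[z_+'P_{\theta_0}z_+\mid\theta_{-1}=i]\Big),$$
where $z_+$ is the next state. The minimizer is linear in $z$, with a gain depending on $i$. Summing the equality along this closed loop shows that $z$ and $u$ are square-summable. ∎

## Appendix B: Proof of Lemma 3

Choose $\rho\in(0,1)$ with $|\lambda|\le\rho^2$ on $\mathcal K$. Constants in $O(\cdot)$ in this appendix depend only on $\mathcal K$. We take $u(k)=0$ for $k<0$ and write $R=R_\xi$ and $\mathcal E=\mathcal E_{\xi,Y}$.

*Step 1: the predictor.* Put
$$\mu_k=E[\theta_k\mid\mathcal F_{k-d-1}],\qquad w_k=\mu_ku(k-d),\qquad y_k=E[x(k+d)\mid\mathcal F_{k-1}],$$
and $e_k=\theta_k-E[\theta_k\mid\mathcal F_{k-1}]$. We have $\mu_k\ge\min(r,1-p)$, so (2) gives $\mu/\mu_k=1+O(\rho^d)$. In the identity
$$x(k+d+1)=A^{d+1}x(k)+\sum_{j=0}^d\theta_{k+j}A^{d-j}Bu(k+j-d),$$
the state $x(k)$ and all the inputs are $\mathcal F_{k-1}$-measurable. By (2),
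$$y_{k+1}=Ay_k+Bw_{k+d}+\nu_k,\qquad\nu_k=e_k\sum_{j=0}^d\lambda^jA^{d-j}Bu(k+j-d)\tag{10}$$
for $k\ge0$. These $\nu_k$ are martingale differences. We also set $\nu_{-1}=y_0=A^dx(0)$.

*Step 2: the noise estimate.* We claim that, for a suitable $C_1$, every square-summable admissible control and every $Y\in\mathcal Y$ satisfy
$$(1-\delta)E\mathcal E(w)\le\sum_{k\ge0}E|\nu_k|_Y^2\le(1+\delta)E\mathcal E(w).\tag{11}$$
For random sequences write $\|g\|_*^2=E\|g\|_Y^2$. Let $g=A^dBw$, $\hat g_k=(\mu/\mu_k)g_k$ and $h=\lfloor d/2\rfloor$, and define
$$\hat G=\sum_{j=0}^d\lambda^jS^j\hat g,\qquad G=\sum_{j=0}^h\lambda^jS^jg,\qquad G^\infty=(I-\lambda S)^{-1}g.$$
Then $\nu_k=e_k\hat G_k/\mu$ for $k\ge0$, and $\hat G_k=0$ for $k<0$. Since $S$ is a contraction,
$$\|\hat G-G\|_*+\|G^\infty-G\|_*=O(\rho^d)\|g\|_*,\qquad\|g\|_*\le2\|G^\infty\|_*.\tag{12}$$
The vector $G_k$ is $\mathcal F_{k+h-d-1}$-measurable. The variable $e_k^2$ is a function of $(\theta_{k-1},\theta_k)$ with mean $\mu^2c(1-\lambda^2)$. Applying (3) with lag $d-h\ge d/2$ gives
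$$\sum_kE|e_kG_k/\mu|_Y^2=(1+O(\rho^d))\,c(1-\lambda^2)\|G\|_*^2.$$
By (12) and $|e_k|\le1$, replacing $G$ by $\hat G$ on the left and by $G^\infty$ on the right changes each side by $O(\rho^d)\|G^\infty\|_*^2$. Since $c(1-\lambda^2)$ is bounded below on $\mathcal K$, (11) follows.

*Step 3: proof of (a).* Take a control for which $x$ and $u$ are square-summable. Then so are $y$, $w$ and $\nu$. Solving (10) backward gives, for $t\ge-1$,
$$y_{t+1}=-\sum_{j\ge0}A^{-j-1}(Bw_{t+1+d+j}+\nu_{t+1+j}).\tag{13}$$
Let $\Pi_{-1}=E[\,\cdot\mid\mathcal F_{-1}]$, and let $\Pi_t=E[\,\cdot\mid\mathcal F_t]-E[\,\cdot\mid\mathcal F_{t-1}]$ for $t\ge0$. Then
$$\Pi_ty_{t+1}=\nu_t,\qquad\Pi_t\nu_k=0\ \ (k>t),\qquad\Pi_tw_k=0\ \ (k\le t+d).$$
Applying $\Pi_t$ to (13) shows that $(\Pi_tw_{t+1+d+j})_j$ is almost surely feasible in (6) for $x=\nu_t$. By orthogonality and shift invariance,
$$E\mathcal E(w)=\sum_{t\ge-1}E\mathcal E(\Pi_tw)\ge\sum_{t\ge-1}E|\nu_t|_{R(Y)}^2.$$
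Now let $\nu_{-1}$ run through the standard basis, fixing one such control for each basis vector. Let $X$ be the sum, over these $n$ trajectories, of $\sum_{k\ge0}E\nu_k\nu_k'$. This matrix is finite and does not depend on $Y$. By (11),
$$\operatorname{tr}(YX)\ge(1-\delta)\operatorname{tr}\big(R(Y)(I+X)\big)\qquad\text{for all }Y\in\mathcal Y.\tag{14}$$
Define $Y_{j+1}=Y_0+(1-\delta)R(Y_j)$. This sequence is nondecreasing, and it lies in $\mathcal Y$ by Lemma 2. From (14),
$$\operatorname{tr}\big(Y_{j+1}(I+X)\big)\le\operatorname{tr}\big(Y_0(I+X)\big)+\operatorname{tr}(Y_jX).$$
Since $Y_j\le Y_{j+1}$, we get $\operatorname{tr}Y_{j+1}\le\operatorname{tr}(Y_0(I+X))$. Hence $Y_j$ converges to some $Y\in\mathcal Y$. Monotonicity and homogeneity give $R(Y_j)\to R(Y)$. Thus $Y-(1-\delta)R(Y)=Y_0>0$.

*Step 4: proof of (b).* Choose $\kappa<1$ with $(1+\delta)R(Y)\le\kappa Y$. Using the minimizers $U_j$ in (6), define recursively
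$$w_{k+d}=\sum_{t=-1}^{k-1}U_{k-1-t}\nu_t,\qquad u(k)=w_{k+d}/\mu_{k+d}.\tag{15}$$
This control is admissible, and each $\nu_t$ is bounded.

Fix $J\ge0$ and keep only the terms with $t<J$ in (15). The resulting control is admissible and square-summable, and it produces the same $\nu_0,\dots,\nu_J$. Apply (11) to it. Since the $\nu_t$ are uncorrelated,
$$\sum_{k=0}^JE|\nu_k|_Y^2\le(1+\delta)\sum_{t=-1}^{J-1}E|\nu_t|_{R(Y)}^2\le\kappa\sum_{t=-1}^{J-1}E|\nu_t|_Y^2.$$
Hence $\nu$ is square-summable. By (15) and orthogonality, so are $w$ and $u$.

Finally, put $\Phi_j=-\sum_{i\ge0}A^{-i-1}BU_{j+i}$. Then $\Phi_0=I$, $\Phi_{j+1}=A\Phi_j+BU_j$ and $\sum_j\|\Phi_j\|^2<\infty$. By (10),
$$y_k=\sum_{t=-1}^{k-1}\Phi_{k-1-t}\nu_t,$$
so $y$ is square-summable. The difference $x(k+d)-y_k$ is a combination of $u(k-d),\dots,u(k-1)$ with bounded coefficients. Thus $x$ is square-summable, and Lemma 1 applies. ∎

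## Appendix C: Proof of Theorem 1

(1) We first reduce to Assumption 1. The map
$$(x(k),u(k))\mapsto(\gamma^kx(k),\gamma^{k+d+1}u(k))$$
takes trajectories of $(A,B)$ to trajectories of $(\gamma A,B)$. By the exponential decay in Lemma 1, $(\gamma A,B)$ is stabilizable over $\bar\xi$ for all $\gamma>1$ close to one. By the inverse map, it suffices to stabilize $(\gamma A,B)$ over $\xi$.

Choose $\gamma$ so that $\gamma A$ has no eigenvalue on the unit circle. Its stable part is square-summable under every square-summable input and can be discarded. If nothing remains, we are done. Otherwise the remaining part is controllable, because it is stabilizable over $\bar\xi$. Removing redundant inputs gives Assumption 1.

Take $C\ge3C_1$ so large that (7) cannot hold on $\mathcal K$ when $\delta>1/2$. This is possible because $\ell$ and $\tau$ are bounded on $\mathcal K$. For $\delta\le1/2$, condition (7) gives
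$$e^{\ell-\bar\ell+|\tau-\bar\tau|}\le e^{-3\delta}\le\frac{1-\delta}{1+\delta}.$$
Let $Y$ be given by Lemma 3(a) for $\bar\xi$. By Lemma 2,
$$(1+\delta)R_\xi(Y)\le(1-\delta)R_{\bar\xi}(Y)<Y.$$
Lemma 3(b) gives stabilizability over $\xi$.

(2) Put
$$f(t)=\sup\{\bar\ell-|t-\bar\tau|:\ \bar\xi\in\mathcal S_d(A,B)\cap\mathcal K\}.$$
This function is finite and 1-Lipschitz. The right inclusion holds by definition, and the left inclusion follows from part (1). ∎

## Appendix D: Proof of Lemma 4

Pad the stages with zeros so that all have length $W$ and the same number of inputs. Let $d\ge W$. Define a periodic system
$$x(k+1)=\tilde A_kx(k)+\theta_k\tilde B_ku(k-d)$$
of period $D=J(d+W)$ that runs through the stages cyclically. Each stage has $W$ active steps, with state matrix $I$ and input matrices $B_1,\dots,B_W$. These are followed by $d$ idle steps with zero input matrix. The state matrix is $F$ in the first idle step and $I$ in the others.

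Consider a stage that starts at a time $t\ge d$, and put $x^+=x(t+d+W)$. The state $x(t)$ is $\mathcal F_{t-d-1}$-measurable, because the preceding $d$ steps are idle. All inputs that act during the stage are $\mathcal F_{t+W-d-2}$-measurable. Put
$$\eta_d=\max_{\mathcal K}|\lambda|^{d+2-W}/\mu_*,$$
and take $d$ so large that $\eta_d<1$. Conditioning on $\mathcal F_{t+W-d-2}$ and using (3), we obtain for every admissible control
$$E|x^+|_Y^2\ge(1-\eta_d)E|x(t)|_{\mathcal M(Y)}^2.\tag{16}$$
The linear minimizers in (8), evaluated at $x(t)$, are admissible inputs. For them,
$$E|x^+|_Y^2\le(1+\eta_d)E|x(t)|_{\mathcal M(Y)}^2.\tag{17}$$
Increase $d$ so that $(1+\eta_d)^J<2$ and $(1-\eta_d)^J>1/2$. The following arguments apply at any initial phase.

In case (a), apply zero input until the relevant rotation begins at some time $t\ge d$, and then iterate (17). The second moment contracts over each period. States and inputs within a period are bounded by a constant times the state at its start, so $x$ and $u$ are square-summable.

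In case (b), take $x(0)\ne0$. Then $E|x(t)|^2>0$ for every $t$, because all state matrices are invertible and all packets before $t$ are lost with positive probability. By (16), the second moment grows geometrically from period to period under every admissible control.

Finally, take the cyclic reformulation [14],
$$x^{i+1}(k+1)=\tilde A_ix^i(k)+\theta_k\tilde B_iu^i(k-d),\qquad i\in\mathbb Z/D\mathbb Z.$$
This is a time-invariant system of the form (1), of order $4D$. For each $s$, the sequence $k\mapsto x^{s+k}(k)$ is a trajectory of the periodic system started at phase $s$. These $D$ trajectories use disjoint inputs. Lemma 1 now gives both claims. ∎

## Appendix E: Proof of Lemma 5

Put $Z=F'YF/L$. This matrix does not depend on $L$, and we denote its diagonal blocks by $Z_1,Z_2$. Constants below are uniform on the given compact sets and independent of $L$.

Replace $v_k$ by $v_k/\mu$ in (8), stack the inputs into $v$, and put $\mathbf B=[B_1,\dots,B_{2L}]$. Then $x'\mathcal P_L(Y)x=L\min_vq(v)$, where
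$$q(v)=|x+\mathbf Bv|_Z^2+v'\mathbf Cv,\qquad\mathbf C_{kl}=c\lambda^{|k-l|}B_k'ZB_l.$$
By Parseval's identity, there is a constant $\kappa>0$ with
$$v'\mathbf Cv\ge\min_\omega N(\omega)\sum_k|B_kv_k|_Z^2\ge\kappa|v|^2.\tag{18}$$

Consider the input
$$v_k^\circ=-\frac\alpha L\quad(k\le L),\qquad v_k^\circ=-\frac{\beta_2+(-1)^k\beta_1/M}L\quad(k>L).$$
For $k>L$ we have $h_kv_k^\circ=-(\beta+(-1)^kH\beta)/L$. Since $L$ is even, $x+\mathbf Bv^\circ=0$.

The sums of $c\lambda^{|j|}$ and $c(-\lambda)^{|j|}$ over $j\in\mathbb Z$ are $N_0$ and $N_\pi$. Therefore
$$\sum_{l=1}^{2L}c\lambda^{|k-l|}B_lv_l^\circ=\epsilon_k-\frac1L\begin{cases}(N_0\alpha,\ 0),&k\le L,\\(0,\ N_0\beta+(-1)^kN_\pi H\beta),&k>L.\end{cases}\tag{19}$$
Here $|\epsilon_k|$ is at most $O(|x|/L)$ times the sum of $|\lambda|^{|k-l|}$ over the integers $l$ outside the half containing $k$. Thus $\sum_k|\epsilon_k|=O(|x|/L)$.

Multiply (19) by $(B_kv_k^\circ)'Z$ and sum over $k$. The alternating terms cancel, and
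$$q(v^\circ)=\frac{N_0|\alpha|_{Z_1}^2+N_0|\beta|_{Z_2}^2+N_\pi|H\beta|_{Z_2}^2}L+O\Big(\frac{|x|^2}{L^2}\Big)=\frac{x'\Psi(Y)x}L+O\Big(\frac{|x|^2}{L^2}\Big).$$

It remains to show that $v^\circ$ is nearly optimal. Multiply (19) by $B_k'Z$. Apart from the error terms, $\mathbf Cv^\circ$ is constant on the first half and is a scalar sequence of period two on the second half, with entries $O(|x|/L)$. The vectors of this shape are exactly those in the range of $\mathbf B'$. Hence
$$\mathbf Cv^\circ=\mathbf B'\sigma+\zeta,\qquad|\sigma|+|\zeta|=O(|x|/L).$$
For any perturbation $z$, (18) and completion of squares give
$$q(v^\circ+z)-q(v^\circ)\ge|\mathbf Bz|_Z^2+2\sigma'\mathbf Bz+\kappa|z|^2+2\zeta'z\ge-\sigma'Z^{-1}\sigma-\frac{|\zeta|^2}\kappa.$$
The last expression is $O(|x|^2/L^2)$. Thus $\mathcal P_L(Y)=\Psi(Y)+O(1/L)$. ∎

## Appendix F: Proof of Lemma 6

Take $a=e^{\ell_*+\tau_*}$ and $b=e^{\ell_*-\tau_*}$. Put $g_0=N_0/a$ and $g_\pi=N_\pi/b$. By (4),
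$$\min(g_0,g_\pi)=e^\Delta.$$

*Step 1: repeated main stages.* By (9), $\Psi$ multiplies the first diagonal block by $g_0$. If the second block is $\operatorname{diag}(q_1,q_2)$, it stays diagonal and
$$\begin{bmatrix}q_1\\q_2\end{bmatrix}\mapsto\frac1b\begin{bmatrix}N_\pi/M^4&N_0/M^2\\N_0/M^2&N_\pi\end{bmatrix}\begin{bmatrix}q_1\\q_2\end{bmatrix}.$$
Start from $(1,1)$ and iterate $T\ge1$ times. Then $q_2\ge g_\pi^T$ and $q_1\ge\frac{N_0}{bM^2}g_\pi^{T-1}$, while the row sums give an upper bound. Put
$$\gamma_1=g_0^T,\qquad\gamma_2=\Big(g_\pi+\frac{N_0}{bM^2}\Big)^T,\qquad\kappa=\min_{\mathcal K}\min\Big(1,\frac{N_0}{M^2N_\pi}\Big).$$
We obtain
$$\kappa e^{T\Delta}I\le\Psi^T(I)\le\operatorname{diag}(\gamma_1I,\gamma_2I),\tag{20}$$
where $\Psi^T$ is the $T$-fold iterate. The constant $\kappa>0$ does not depend on $T$.

*Step 2: the transfer stage.* This stage has length $L_0$, with $F=I$ and $B_k=[I,-I]'$. Denote its cost map by $\mathcal Q$.

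The stage preserves $\alpha+\beta$, so $x'\mathcal Q(I)x\ge|\alpha+\beta|^2/2$. Both diagonal blocks of $\mathcal Q(I)$ are therefore at least $I/2$. Since $\Psi$ depends only on the diagonal blocks, and does so monotonically,
$$\Psi^T(\mathcal Q(I))\ge\tfrac12\Psi^T(I)\ge\tfrac12\kappa e^{T\Delta}I.\tag{21}$$

For an upper bound, take $v_k=\beta/(\mu L_0)$. The output is $(\alpha+\beta+\zeta\beta,\,-\zeta\beta)$, where
$$\zeta=\frac1{\mu L_0}\sum_{k=1}^{L_0}\theta_k-1,\qquad E\zeta=0,\qquad E\zeta^2\le\frac{\max(N_0,N_\pi)}{L_0}.$$
The choice $v_k=-\alpha/(\mu L_0)$ acts in the same way with the two components exchanged. Using the better choice and (20),
$$\mathcal Q(\Psi^T(I))\le\Big(2\min(\gamma_1,\gamma_2)+(\gamma_1+\gamma_2)\frac{\max(N_0,N_\pi)}{L_0}\Big)I.\tag{22}$$

*Step 3: choice of parameters.* We choose them in the following order.

1. Choose $M$ so that $e^{-\eta}+N_0/(bM^2)\le e^{-\eta/2}$ on $\mathcal K$. Then $\min(\gamma_1,\gamma_2)\le e^{-\eta T/2}$ whenever $\Delta\le-\eta$.
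2. Choose $T$ so that $\kappa e^{\eta T}\ge6$ and $2e^{-\eta T/2}\le1/8$.
3. Choose $L_0$ so that the second term in (22) is at most $1/8$ on $\mathcal K$.

By (21) and (22), for $\xi\in\mathcal K$,
$$\mathcal Q(\Psi^T(I))\le I/4\quad(\Delta\le-\eta),\qquad\Psi^T(\mathcal Q(I))\ge3I\quad(\Delta\ge\eta).$$
The matrices $\mathcal Q(I)$ lie in a compact set of positive definite matrices, because
$$P(\theta_1=\dots=\theta_{L_0}=0)\,I\le\mathcal Q(I)\le I.$$
The map $\Psi$ is continuous in $(\xi,Y)$ and preserves positive definiteness. By Lemma 5 and induction, $\mathcal P_L^T\to\Psi^T$ uniformly on such compact sets. Choose $L$ so large that, on $\mathcal K$,
$$\mathcal P_L^T(I)\le2\Psi^T(I),\qquad\mathcal P_L^T(\mathcal Q(I))\ge\Psi^T(\mathcal Q(I))-I.$$
Then
$$\mathcal Q(\mathcal P_L^T(I))\le I/2\quad(\Delta\le-\eta),\qquad\mathcal P_L^T(\mathcal Q(I))\ge2I\quad(\Delta\ge\eta).$$
These two compositions are cyclic rotations of each other. None of the parameters depends on $d$ or on the particular channel in $\mathcal K$. Lemma 4, applied to one transfer stage and $T$ main stages, completes the proof. ∎
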